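# The exact support of the spectrum of sparse antagonistic random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptic law locates the eigenvalues of a dense random matrix with correlated reciprocal entries. For sparse matrices, the corresponding region has been approximated by an expansion in the inverse connectivity $1/p$ and by numerical cavity calculations. We determine it exactly, at every $p>1$, for antagonistic (predator–prey) interactions on an Erdős–Rényi graph. We assume a zero diagonal and a sign-symmetric weight law with bounded density and bounded support. The support of the limiting eigenvalue distribution consists of the imaginary axis and a region defined by the fractional moments of a random continued fraction. Inside this region the distribution has an absolutely continuous part with almost everywhere positive density. The right edge of the support is a sharp stability threshold. For weaker damping there are of order $N$ unstable modes, and for stronger damping there are boundedly many. For large $p$ we prove that the leading eigenvalue obeys Baron's first-order formula with error $O(p^{-2})$. For $p$ near $1$ we give examples in which the rightmost points of the support are not real.

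## I. Introduction

A large linear system $\dot y=(A-d)y$ is stable when every eigenvalue of $A$ has real part below $d$. Since the work of May [1], random matrices have been used to decide which interaction statistics allow this. For dense matrices the answer is the elliptic law [2, 3], and an ellipse also appears in sparse models whose degrees diverge [4].

When the mean degree $p$ is fixed, the shape depends on the whole law of the weights. Baron [5] organised this dependence as a series of ribbon diagrams in $1/p$ and obtained a modified ellipse. He pointed out two limitations: no resummation of the series was apparent, and the series misses the tails produced by highly connected vertices. If some links have $A_{ij}A_{ji}>0$, these tails are unbounded along the real axis, and no fixed $d$ stabilises a large system [6, 7].

Antagonistic links, with $A_{ij}A_{ji}<0$, behave differently. Mambuca, Cammarota and Neri [7] solved the cavity equations [8] numerically. They predicted that the leading eigenvalue has bounded real part although $\|A\|\to\infty$, and that it is not real at low connectivity. Giammanco, Valigi and Cammarota [9] extended these calculations, and noted that they knew of no rigorous justification of the procedure used to locate the boundary.

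The closest rigorous results at bounded degree concern independent entries. Sah, Sahasrabudhe and Sawhney [10] proved that directed Erdős–Rényi graphs have a limiting spectral law, and Coste [11] found the limit of the characteristic polynomial outside the bulk. Coste and Zhu [12] identified the outer radius of the support, and left open whether the disc is filled. McKenzie [13] proved a related bound for the non-backtracking operator. With independent entries, the cavity Green's function outside the spectrum is simply $1/z$. With reciprocal links it is a random function of an infinite tree.

In this work we find the entire support for antagonistic matrices, under assumptions (A1)–(A3) below. The proof has three parts.

(i) The hermitized determinant is a positive sum over paths and cycles. A matching argument closes the paths at small cost, which replaces estimates on the least singular value.

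(ii) Outside the claimed support, the determinant has the same exponential order as the matching polynomial of the graph.

(iii) Inside, we resample small pendant paths in a way that preserves their self-energy at $z$ but changes its derivative. This bounds the eigenvalue density from below.

Second moments of determinants, in which matching polynomials also appear, were used by Han and Song [14] for matrices with small entry variances. The non-degeneracy of a cavity message, which enters step (iii), is also the central point of [12, 13]. Minimisation over fractional moments is familiar from branching random walks [15] and from localisation on trees [16].

Section II states the results, and Sections III–V carry out the three steps. Section VI concerns stability, and Section VII discusses limitations. The remaining proofs are in the Supplemental Material (SM), which follows the main text.

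## II. General set-up

### A. Random matrix ensemble

Fix $p>1$. Let $G$ be the Erdős–Rényi graph on $N$ vertices with edge probability $p/N$. Each edge independently receives a pair $(A_{ij},A_{ji})$ with law $\pi$, and all other entries of $A$ vanish. Write $(a,a')$ for a generic pair and $w=-aa'$. We assume throughout:

- **(A1)** $w>0$ almost surely.
- **(A2)** $\pi$ has a bounded density and is supported in $[-K,K]^2$.
- **(A3)** $\pi$ is invariant under $(a,a')\mapsto(a',a)$ and under $(a,a')\mapsto(-a,-a')$.

This includes Model A of [7], in which the two magnitudes are independent and uniform.

"Whp" means with probability tending to one, and $o(\cdot)$ and $O(\cdot)$ are understood in probability. Constants may depend on $p$, $\pi$ and $z$.

Let $\mathcal T$ be the Galton–Watson tree with Poisson($p$) offspring, root $o$, and independent weights of law $\pi$. We use the following standard properties of $G$. It converges locally to $\mathcal T$, and balls of fixed radius have sizes with bounded moments. The numbers of cycles of length $k$ converge to independent Poisson variables of mean $p^k/2k$. Short cycles are far apart and asymptotically carry independent copies of $\mathcal T$. In particular, every family of disjoint cycles has $o(N)$ members.

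### B. The cavity recursion

Let $\mathbb H=\{\operatorname{Re}z>0\}$. For $z\in\mathbb H$ fix $0<x\le\operatorname{Re}z$, and put $\mathbb D=\{g:\operatorname{Re}g\ge0,\ |g|\le1/x\}$. The recursion

$$g_v=\frac1{z+\sum_{u\text{ child of }v}w_{vu}\,g_u}\tag{1}$$

preserves $\mathbb D$. By Lemma 1 it has a unique $\mathbb D$-valued solution on $\mathcal T$, which is holomorphic in $z$. For the path $o=v_0,\dots,v_n=v$ set

$$W(v)=\prod_{j=0}^{n-1}g_{v_j}A_{v_jv_{j+1}},$$

and define

$$\lambda(s,z)=\lim_{n\to\infty}\Big(\mathbb E\sum_{|v|=n}|W(v)|^s\Big)^{1/n},\qquad \theta(z)=\min_{0\le s\le2}\lambda(s,z).\tag{2}$$

Let $\zeta=\zeta(z)$ be a copy of $1/g_o$, independent of $(a,a')$. Define an operator on $C(\mathbb D)$ by

$$(Tf)(g)=p\,\mathbb E\left[\Big|\frac a{\zeta+wg}\Big|^s f\Big(\frac1{\zeta+wg}\Big)\right].\tag{3}$$

**Lemma 1.**

(a) Solve (1) with arbitrary boundary values in $\mathbb D$ at generation $n$. The diameter of the set of resulting root values tends to zero, uniformly in $\operatorname{Re}z\ge x$. This holds almost surely on $\mathcal T$, and on every tree of bounded degree.

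(b) The limit (2) exists, and is positive and continuous on $[0,2]\times\mathbb H$. With $\kappa=1+K^2/x^2$, we have $\kappa^{-4}\lambda^n\le T^n1\le\kappa^4\lambda^n$ on $\mathbb D$.

(c) The function $\theta-1$ has the same sign as a subharmonic function on $\mathbb H$. Also, $\theta\to0$ as $|z|\to\infty$ in $\operatorname{Re}z\ge x$.

The proof is in SM Section S1. By (b), $\lambda$ is the spectral radius of $T$.

### C. Main result

Let $\mathcal K$ be the closure of $\{z\in\mathbb H:\theta(z)>1\}$. This set may be empty.

**Theorem 1.** *Assume (A1)–(A3) and $p>1$. The empirical eigenvalue distribution of $A$ converges weakly in probability to a deterministic probability measure $\mu$, and*

$$\operatorname{supp}\mu=i\mathbb R\,\cup\,\mathcal K\,\cup\,(-\mathcal K).$$

*The absolutely continuous part of $\mu$ has positive density almost everywhere on $\{\theta>1\}$.*

The consequences for the leading eigenvalue are stated in Section VI.

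## III. Representation by paths and cycles

Fix $z\in\mathbb H$ and write $X=z-A$.

### A. The matching polynomial

For a weighted graph $H$ on $|H|$ vertices, let

$$M_H(z)=\sum_{\text{matchings }m}z^{|H|-2|m|}\prod_{e\in m}w_e,\qquad g(v;H)=\frac{M_{H-v}}{M_H}.$$

Expanding at $v$ gives the Heilmann–Lieb recursion [17]

$$g(v;H)^{-1}=z+\sum_{u\sim v}w_{vu}\,g(u;H-v).$$

By induction $M_H\ne0$ and $g(v;H)\in\mathbb D$, with

$$\frac1{|z|+K^2\deg(v)/x}\le|g(v;H)|\le\frac1x.\tag{4}$$

If the ball of radius $n$ about $v$ is a tree, then $g(v;H)$ is one of the root values in Lemma 1(a).

### B. Hermitization

A *twist* $A^t$ replaces the pair $(a,a')$ on each edge $e$ by $(t_ea,\,a'/t_e)$, where $t_e\in\mathbb C\setminus\{0\}$. It preserves every $w_e$, and hence every $M_H$. Write $X^t=z-A^t$. For fixed $\eta>0$,

$$\frac1{2N}\log\det(X^tX^{t*}+\eta^2)=L_\eta(z)+o(1)\quad\text{uniformly over }|t_e|=1,\tag{5}$$

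where $L_\eta$ is deterministic.

This is the usual consequence of local convergence [18, 19]. Deleting the edges at vertices of large degree is a perturbation of small rank. After that, each moment of $X^tX^{t*}$ is local, and depends on the phases only near short cycles. The bound $\operatorname{Tr}X^tX^{t*}=O(N)$ controls the logarithm at infinity. The expectations converge too. We put $L=\lim_{\eta\downarrow0}L_\eta$.

A *configuration* $C$ is a vertex-disjoint family of directed paths, and of directed cycles of length at least three, in $G$. A path may be a single vertex. Let $k(C)$ be the number of paths, $|C|$ the number of vertices, and $a(C)$ the product of the entries of $A$ along $C$. Averaging over independent uniform phases $t_e$ gives

$$Z(\eta):=\mathbb E_t\det(X^tX^{t*}+\eta^2)=\sum_C\eta^{2k(C)}|a(C)|^2|M_{G-C}|^2.\tag{6}$$

Indeed, by Cauchy–Binet the determinant is the sum over $k$ of $\eta^{2k}$ times the squared moduli of all minors of order $N-k$. Each term of such a minor consists of $k$ paths, some long cycles, transpositions and fixed points. As in the Godsil–Gutman identity [20], the last two kinds sum to $M_{G-C}$. Distinct configurations within one minor carry distinct characters of the phases, so the cross terms vanish.

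In particular $Z(\eta)\ge|M_G|^2\ge x^{2N}$, and therefore $L\ge\log x$.

### C. Closing the paths

**Lemma 2.** *For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds whp. Every configuration $C$ with $k(C)\le\varepsilon N$ differs in at most $\gamma N$ vertices and directed edges from a configuration $C'$ with $k(C')=0$.*

*Proof.* Let $\sigma(i)$ be the successor of $i$ in $C$, and let $\sigma(i)=i$ off $C$. This partial injection is undefined at $k=k(C)$ vertices. It suffices to find a permutation that moves each vertex by distance at most one and agrees with $\sigma$ outside an arbitrarily small fraction of the vertices. We then take $C'$ to be its cycles of length at least three. Discarding transpositions is harmless, because each contains a vertex at which $\sigma$ was changed.

Fix a small $\gamma_0>0$. On each non-giant component that contains a path of $C$, use the identity. For a constant $R=R(\gamma_0)$, the non-giant components of size above $R$ contain at most $\gamma_0N$ vertices whp. This step therefore changes at most $kR+\gamma_0N$ values.

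On the giant component $V$ we use its robustness [21, Theorem 3.9]. There is $\delta\in(0,\gamma_0)$ such that, whp, deleting any $\delta N$ vertices leaves a component of size at least $|V|-\gamma_0N$. Writing $\partial S$ for the outer vertex boundary, we obtain for all $S\subset V$

$$|\partial S|\le\delta N\ \Longrightarrow\ \min(|S|,|V\setminus S|)\le\gamma_0N.\tag{7}$$

For $i,j\in V$ at distance at most one, let the cost $c(i,j)$ be $0$ if $j=\sigma(i)$ and $1$ otherwise. This assignment problem is feasible, since the identity is allowed. By Egerváry's duality theorem its minimum cost equals $\sum_j\psi_j-\sum_i\phi_i$ for some integers satisfying $\psi_j-\phi_i\le c(i,j)$. With $S_n=\{\psi\ge n\}$, the minimum cost is thus

$$\sum_{n\in\mathbb Z}\big(|S_n|-|\{\phi\ge n\}|\big).$$

The set $\{\phi\ge n\}$ contains $\sigma^{-1}(S_n)$, and it also contains $S_{n+1}\cup\partial S_{n+1}$. The $n$th term is therefore at most

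$$\min\big(k,\ \Delta_n-|\partial S_{n+1}|\big),\qquad\Delta_n=|\{\psi=n\}|.$$

At most $1/\delta$ levels have $\Delta_n>\delta N$, and together they contribute at most $k/\delta$. At any other level with a positive term, (7) applies to $S_{n+1}$. The $\Delta_n$ of those levels sum to at most $3\gamma_0N$.

In total we change at most $k(R+1/\delta)+4\gamma_0N$ values. Choose $\gamma_0$ small, and then $\varepsilon$. ∎

We deduce that

$$\frac1{2N}\log Z(0)\to L(z).\tag{8}$$

The upper bound follows from (5) and $Z(0)\le Z(\eta)$. For the lower bound, fix $\gamma$ and $\varepsilon$ as in Lemma 2. The terms of (6) with $k(C)>\varepsilon N$ total at most $\eta^{2\varepsilon N}Z(1)$, which is less than $Z(\eta)/2$ for small $\eta$.

Apply Lemma 2 to the other terms. By (A2), $\sum_{i\sim j}\log^2|A_{ij}|=O(N)$, and also $\sum_v\deg(v)^2=O(N)$. By (4) and Cauchy–Schwarz, replacing $C$ by $C'$ changes $|a(C)M_{G-C}|$ by a factor $e^{O(\sqrt\gamma)N}$. Each $C'$ has at most $e^{O(\sqrt\gamma)N}$ preimages. Hence $Z(0)\ge e^{-O(\sqrt\gamma)N}Z(\eta)$, which proves (8).

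### D. From the mean square to the typical determinant

**Proposition 3.** *For every $z\in\mathbb H$, $N^{-1}\log|\det X|\to L(z)$ in probability.*

*Proof.* The upper bound follows from (5). For the lower bound, we first show that changing $o(N)$ weights can make the determinant large.

Let $\bar c$ denote the reversal of a cycle $c$. Averaging over sign twists $t_e=\pm1$ gives

$$\mathbb E_\pm|\det X^t|^2=\sum_C|M_{G-C}|^2\prod_{c\in C}|a(c)+a(\bar c)|^2,\tag{9}$$

where $C$ now runs over disjoint families of unoriented cycles. Twisting one edge of $c$ by $i$ turns its factor into $|a(c)-a(\bar c)|^2$. One of these two factors is at least $|a(c)|^2+|a(\bar c)|^2$.

Each $C$ has $o(N)$ cycles, and there are $e^{o(N)}$ edge sets of that size. So there is one set $F$ of $o(N)$ edges such that, after twisting $F$ by $i$, the average (9) is at least $e^{-o(N)}Z(0)$. We can choose $F$ to depend only on the orbit of $A$ under sign twists.

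By (5), all these determinants have modulus at most $e^{N(L+o(1))}$. By (8), a fraction $e^{-o(N)}$ of the sign patterns therefore gives modulus at least $e^{N(L-o(1))}$. By (A3), the actual sign pattern is uniform given the orbit. Concentration on the discrete cube places it whp within Hamming distance $o(N)$ of that set. Thus whp we can reach $|\det|\ge e^{N(L-o(1))}$ by replacing the entries on $o(N)$ edges with complex numbers of modulus at most $K$.

It remains to show that such a replacement gains little. For an affine function $f$ with complex coefficients and any $|y_0|\le K$,

$$\int_{-K}^K|f(y)|^{-1/2}\,dy\le C|f(y_0)|^{-1/2}.$$

For an edge set $S$, let $D_S$ be the largest $|\det|$ obtainable by replacing the entries on $S$. Condition on $G$ and on the weights off $S$. The determinant is affine in each entry, so iterating the inequality and using (A2) gives

$$\mathbb E\big(D_S/|\det X|\big)^{1/2}\le C^{|S|}.$$

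Now apply Markov's inequality and a union bound. For each $\gamma>0$ there is $\varepsilon>0$ such that, whp, $D_S\le e^{\gamma N}|\det X|$ for all $|S|\le\varepsilon N$. ∎

Since $-A$ has the law of $A$, the logarithmic potentials converge at every $z\notin i\mathbb R$. The eigenvalue distributions are tight, because $\operatorname{Tr}AA^*=O(N)$. By Girko's argument [18], they converge to $\mu=\Delta L/2\pi$.

## IV. The region without spectral mass

We use a non-backtracking matrix weighted by tree Green's functions, an idea that also appears in [22].

**Proposition 4.** *Suppose that $\lambda(s,z)e^{s\varepsilon}<1$ for some $s\in(0,2]$ and $\varepsilon\ge0$. Then $|\det X^t|\le e^{o(N)}|M_G|$, uniformly over twists with $e^{-\varepsilon}\le|t_e|\le e^\varepsilon$. This does not require $\pi$ to have a density.*

*Proof.* Apply Lemma 1(a) to the universal cover of $G$. This gives holomorphic, $\mathbb D$-valued messages satisfying

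$$g_{i\to j}^{-1}=z+\sum_{k\sim i,\ k\ne j}w_{ik}\,g_{k\to i}.$$

Define $g_i$ by the same formula with all neighbours included. Then $g_i=g_{i\to j}/(1+w_{ij}g_{i\to j}g_{j\to i})$. Define a matrix on directed edges by $B_{(i,j),(j,k)}=g_{j\to i}A^t_{jk}$ for $k\ne i$, with all other entries zero.

The weighted Ihara formula [23] concerns the non-backtracking matrix $B'$ with entries $b_{jk}$. It states that

$$\det(I-B')=\det(I+\hat D-\hat A)\prod_{\{i,j\}}(1-b_{ij}b_{ji}),$$

where $\hat A_{ij}=b_{ij}/(1-b_{ij}b_{ji})$ and $\hat D$ is diagonal with $\hat D_{ii}=\sum_j\hat A_{ij}b_{ji}$.

Take $b_{ij}=A^t_{ij}g_{j\to i}$. Then $B'$ is diagonally similar to $B$, and $I+\hat D-\hat A=X^t\operatorname{diag}(g_i)$. Hence

$$\det X^t=Y\det(I-B),\qquad Y^{-1}=\prod_ig_i\prod_{\{i,j\}}(1+w_{ij}g_{i\to j}g_{j\to i}).\tag{10}$$

*The factor $Y$.* When $\log Y$ is differentiated, the derivatives of the messages cancel, leaving $\partial_z\log Y=\sum_ig_i$. Also $\partial_z\log M_G=\sum_ig(i;G)$. The difference is $o(N)$ by Lemma 1(a), and it is at most $2K^2(\operatorname{Re}z)^{-3}\sum_i\deg(i)$. Integrating horizontally from $+\infty$, where $Y/M_G\to1$, gives $|Y|=e^{o(N)}|M_G|$.

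*The factor $\det(I-B)$.* Choose $\rho<1$ with $\lambda e^{s\varepsilon}<\rho^s$, and let $\beta_j$ be the eigenvalues of $B$. Weyl's inequality, Hadamard's inequality and $\log(1+y^2)\le2y^s/s$ give, for every $n$,

$$\sum_j\log^+\frac{|\beta_j|}\rho\le\frac1{2n}\log\det\big(I+\rho^{-2n}B^nB^{n*}\big)\le\frac{\rho^{-sn}}{sn}\sum_e\|\mathrm{row}_e(B^n)\|^s.$$

Rows near short cycles contribute $o(N)$. In the other rows, twists change each entry by a factor at most $e^{n\varepsilon}$, and the untwisted entries converge locally to the $W(v)$. Since $s\le2$, the right side is bounded, uniformly in the twist, by a variable of mean at most

$$CN(\lambda e^{s\varepsilon}\rho^{-s})^n+o(N).$$

As $n$ is arbitrary, the left side is $o(N)$.

Fix $\rho'\in(\rho,1)$. Only $o(N)$ eigenvalues have modulus above $\rho'$, and they contribute at most $o(N)$ to $\log|\det(I-B)|$. For fixed $k$ we have $\operatorname{Tr}B^k=o(N)$ and $\sum_j|\beta_j|^{2k}\le\|B^k\|_{\rm HS}^2=O(N)$. By Cauchy–Schwarz, the $k$th powers of the remaining eigenvalues sum to $o(N)$. Expanding $\log(1-\beta)$ on $|\beta|\le\rho'$ finishes the proof. ∎

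If $\theta(z)<1$, Proposition 4 and (6) give

$$|M_G|^2\le Z(0)\le e^{o(N)}|M_G|^2.\tag{11}$$

The same holds when $\theta(z)=1$. To see this, write $|a|=\sqrt w\,e^h$ and $|a'|=\sqrt w\,e^{-h}$, and replace $h$ by $(1-\varepsilon)h$ on every edge. This preserves $M_G$. It changes $Z(0)$ by a factor $e^{O(\varepsilon)N}$, because $\mathbb E|h|<\infty$.

By (A3), the factor $|a|^s$ in (3) may be replaced by $w^{s/2}\cosh(sh)$. This strictly decreases under the change, since the minimising $s$ is positive. By Lemma 1(b), the new operator $\tilde T$ satisfies $\tilde T\,T^n1\le(1-c)\,T^{n+1}1$, with $c>0$ independent of $n$. Its spectral radius is therefore below one. Apply (11) to the new matrix and let $\varepsilon\to0$.

By (8) and (11), $N^{-1}\log|M_G|\to L$ on the open set $\mathbb H\setminus\mathcal K$. These functions are harmonic, and whp they are locally uniformly bounded by (4). So $\Delta L=0$ there, and

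$$\mu(\mathbb H\setminus\mathcal K)=0.\tag{12}$$

## V. The density inside the support

### A. The hermitized cavity equations

Put $\mathbf P=\eta(XX^*+\eta^2)^{-1}$ and $\mathbf Q=\eta(X^*X+\eta^2)^{-1}$. Differentiation gives the regularised eigenvalue density

$$\frac1{2\pi}\Delta\Big[\frac1{2N}\log\det(XX^*+\eta^2)\Big]=\frac1{\pi N}\operatorname{Tr}\mathbf P\mathbf Q.\tag{13}$$

Fix $\eta$, and consider the diagonal entries of $\mathbf P$, $\mathbf Q$ and $X^*(XX^*+\eta^2)^{-1}$ at a uniform vertex. They converge in law, jointly with the neighbourhood of that vertex, to their counterparts $(P,Q,c)$ at the root of $\mathcal T$. The latter are the limits of their values on finite truncations of $\mathcal T$ [19]. Schur's formula gives the cavity equations [8]

$$(P_v,Q_v,c_v)=\frac{(\tilde P_v,\ \tilde Q_v,\ \bar\xi_v)}{|\xi_v|^2+\tilde P_v\tilde Q_v},\tag{14}$$

$$\tilde P_v=\eta+\sum_uA_{uv}^2P_u,\qquad\tilde Q_v=\eta+\sum_uA_{vu}^2Q_u,\qquad\xi_v=z+\sum_uw_{vu}c_u,$$

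where $u$ runs over the children of $v$.

Because of (A1), these equations also preserve the condition $c_v\in\mathbb D$. Consequently

$$x\le|\xi_v|\le|z|+K^2\deg(v)/x,\qquad PQ\le\frac1{4x^2},\qquad 0<P,Q\le\frac1\eta.\tag{15}$$

By (A3), $P$ and $Q$ have the same law.

### B. The messages neither vanish nor spread out

Write $\hat W(v)$ for the path weight obtained by solving (1) with boundary values in $\mathbb D$ at generation $\ell$. The following lemma is proved in SM Section S1.

**Lemma 5.** *If $\theta(z)>1$, there is $\rho_0>0$ such that, for every $\varepsilon>0$, some $\ell$ has the following property. Given the first $\ell$ generations, mark the vertices of generation $\ell$ independently, each with probability at least $\varepsilon$. Then, with probability at least $\rho_0$,*

$$\sum_{v\text{ marked}}|\hat W(v)|^2\ge2\quad\text{for all boundary values.}$$

**Lemma 6.** *Let $\theta(z)>1$. Every sequence $\eta\to0$ has a subsequence along which*

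$$\mathbb P(t_\eta\le Q\le Rt_\eta)\ge c_0,$$

*for some constants $c_0,R>0$ and some numbers $t_\eta\ge c_0$.*

*Proof. Step 1: $Q$ does not tend to zero in probability.* Suppose that it does, so that $P$ does too. Take $\varepsilon<\rho_0$ and $\ell$ as in Lemma 5. Choose $t>0$ with $\mathbb P(Q\ge t)\ge\varepsilon\ge\mathbb P(Q>t)$.

In the first $\ell$ generations, $\tilde P_v\tilde Q_v\to0$. There, by (14) and (15), $c_v$ approaches the solution of (1) with boundary values $(c_u)_{|u|=\ell}$. Iterating the equation for $Q$ gives

$$Q_o\ge(1-o(1))\sum_{|v|=\ell}|\hat W(v)|^2Q_v.$$

Mark $v$ if $Q_v\ge t$. Lemma 5 then gives $\mathbb P(Q_o>t)\ge\rho_0-o(1)$, a contradiction. So along a subsequence $\mathbb P(Q\ge c_1)\ge c_1$ for some $c_1>0$.

*Step 2: $\log Q$ does not spread out.* If the conclusion fails, there is $R=R_\eta\to\infty$ such that

$$\sup_{t\ge c_1}\mathbb P(t\le Q\le R^2t)\to0.$$

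Fix $\varepsilon<c_1/4$, and put $t_j=c_1R^{2j+1}$ for $j\ge0$. As $j$ increases, $\mathbb P(Q>t_j)$ decreases from at least $c_1-o(1)$ to zero, in steps of size $o(1)$. So the number of $j$ for which it lies in $[\varepsilon,2\varepsilon]$ diverges.

The intervals $[1/(Rt_j),\,R/t_j)$ are disjoint. We can therefore choose one such $t=t_j$ for which $P$ lies in the corresponding interval with probability $o(1)$. Note that $t\to\infty$. Also $\eta\le1/(Rt)$, because $\mathbb P(Q>Rt)>0$.

Call a vertex type I if $Q>t$, and type II if $P>1/t$. With probability tending to one, neither $Q/t$ nor $Pt$ lies in $(1/R,R)$. By (15), the two types are then mutually exclusive. Up to tight random factors, (14) reads

$$Q\asymp\min(\tilde Q,1/\tilde P),\qquad P\asymp\min(\tilde P,1/\tilde Q).$$

Hence, with probability tending to one, the root has a given type exactly when some child has that type and no child has the other.

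Pass to a subsequence along which the probabilities of the two types converge, to $y\in[\varepsilon,2\varepsilon]$ and $y'\ge c_1$. Poisson thinning gives equations of Karp–Sipser type [24]:

$$y=(1-e^{-py})e^{-py'},\qquad y'=(1-e^{-py'})e^{-py}.$$

Now let $\varepsilon\to0$. A limit point of $y'$ satisfies $pe^{-py'}=1$ and $y'=1-e^{-py'}$. Thus $\log p=p-1$, which is false for $p>1$. ∎

### C. Resampling pendant paths

Call a vertex $v$ *special* if it has degree at least three and carries exactly one pendant path of three vertices. Such a path has successive degrees $2,2,1$. These paths are disjoint and contain no special vertex. Eliminating the path at $v$ adds to $X_{vv}$ the self-energy

$$\Sigma_v(z)=\frac{w_1}{z+w_2/(z+w_3/z)}=\frac{w_1}z\,\frac{z^2+w_3}{z^2+w_2+w_3}.$$

Fix $z\in\mathbb H\setminus\mathbb R$, and let $V(\Sigma)=\operatorname{Var}(\Sigma'(z)\mid\Sigma(z))$. This is a bounded function, and we claim that

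$$\mathbb E\,V(\Sigma)>0.\tag{16}$$

Indeed, $z\Sigma$ is a real Möbius function of $z^2$. Such a function is determined by its value and derivative at one non-real point. So $(\Sigma,\Sigma')$ determines $(w_1,w_2,w_3)$, which has a density on $\mathbb R^3$. If $V$ vanished, the real-analytic map $(w_1,w_2,w_3)\mapsto\Sigma\in\mathbb R^2$ would be injective on a set of positive measure. The constant rank theorem and Fubini's theorem exclude this.

Write $X$ in blocks, with index 2 for the vertices of these pendant paths. The blocks $X_{12}$, $X_{21}$ and $X_{22}^{-1}$ have bounded norms. Define

$$S=X_{11}+\operatorname{diag}(\Sigma_v),\qquad J=\begin{pmatrix}I\\-X_{22}^{-1}X_{21}\end{pmatrix},\qquad\tilde J=\begin{pmatrix}I&-X_{12}X_{22}^{-1}\end{pmatrix},$$

where $\Sigma_v=0$ if $v$ is not special. Then $XJ=\binom S0$, $\tilde JX=(S\ \ 0)$ and $\tilde JJ=S':=\partial_zS$. Define $\mathbf P_S$ and $\mathbf Q_S$ with $S$ in place of $X$.

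Every positive definite matrix $M$ satisfies $M^{-1}\ge J(J^*MJ)^{-1}J^*$. Taking $M=X^*X+\eta^2$ gives $\mathbf Q\ge c\,J\mathbf Q_SJ^*$. In the same way $\mathbf P\ge c\,\tilde J^*\mathbf P_S\tilde J$. Here and below, $c>0$ is independent of $N$ and $\eta$. Hence

$$\operatorname{Tr}\mathbf P\mathbf Q\ge c\operatorname{Tr}\big(\mathbf P_S\,S'\,\mathbf Q_S\,S'^*\big).$$

The right side is a nonnegative quadratic form in the diagonal matrix $S'$. Condition on $G$, on the weights off the pendant paths, and on all the values $\Sigma_v(z)$. This fixes $S$, while the $\Sigma_v'(z)$ remain independent. The conditional mean of the form is therefore at least

$$\sum_{v\text{ special}}V(\Sigma_v)\,(\mathbf P_S)_{vv}(\mathbf Q_S)_{vv}.$$

Next, $\mathbf Q_{vv}=\max_{y\ne0}\eta|y_v|^2/(\|Xy\|^2+\eta^2\|y\|^2)$. The first block $y_1$ of $y$ satisfies $Sy_1=\tilde JXy$, so $(\mathbf Q_S)_{vv}\ge c\,\mathbf Q_{vv}$. The same holds for $\mathbf P$. We obtain

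$$\liminf_{N\to\infty}\frac1N\mathbb E\operatorname{Tr}\mathbf P\mathbf Q\ \ge\ c\,\mathbb E\big[V(\Sigma_o)P_oQ_o;\ o\text{ special}\big].\tag{17}$$

Now suppose that $\theta(z)>1$, and take a subsequence and $t=t_\eta$ from Lemma 6. Consider the event that the root has exactly three children, as follows.

1. The first has $Q\asymp t$, and hence $P=O(1/t)$ by (15).
2. The second has exactly two children, one with $Q\asymp t$ and one with $P\asymp t$.
3. The third begins a pendant path of three vertices with $V(\Sigma)\ge c$.

Require also that the weights on the five edges below the root and its second child be bounded away from zero. By Lemma 6, (16) and the independence of subtrees, this event has probability bounded below.

On this event the second child has $\tilde P\asymp\tilde Q\asymp t$, and so $P\asymp Q\asymp1/t$. The top vertex of a pendant path of three vertices has $P,Q=O(\eta)$. In particular the first child does not begin such a path when $\eta$ is small, and the root is special.

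Since $\eta\le1/t$, the root has $\tilde Q\asymp t$ and $\tilde P\asymp1/t$. Thus $P_oQ_o\asymp1$. The sequence $\eta\to0$ was arbitrary, so (17) yields

$$\varrho(z):=\liminf_{\eta\to0}\ \liminf_{N\to\infty}\ \frac1{\pi N}\mathbb E\operatorname{Tr}\mathbf P\mathbf Q>0$$

whenever $\theta(z)>1$ and $z\notin\mathbb R$.

### D. Proof of Theorem 1

Integrate (13) against a smooth $f\ge0$ with compact support in $\mathbb H$. Take expectations, and let $N\to\infty$ and then $\eta\to0$. Fatou's lemma gives $\int f\,d\mu\ge\int f\varrho\,d^2z$. This proves the assertion about the density. Together with (12) and the symmetry $A\mapsto-A$, it identifies the support off $i\mathbb R$.

Finally, fix $w_0>0$ in the support of the law of $w$. A complete $k$-ary tree of depth $n$, with all products equal to $w_0$, has among its eigenvalues

$$2i\sqrt{kw_0}\,\cos\frac{\pi j}{n+2},\qquad 1\le j\le n+1.$$

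These numbers are dense in $i\mathbb R$. Each such tree, with products arbitrarily close to $w_0$, occurs as a component of $G$ a linear number of times. Hence $i\mathbb R\subset\operatorname{supp}\mu$. ∎

## VI. Implications for the stability of dynamical systems

### A. The stability threshold

Define

$$r=\sup\{\operatorname{Re}z:\ z\in\mathbb H,\ \theta(z)>1\},$$

with $r=0$ if the set is empty. By Lemma 1(c), $r$ is finite. By the maximum principle, $\theta<1$ on $\operatorname{Re}z>r$.

For $k\ge3$, let $A^{(k)}$ be the matrix of a $k$-cycle with independent weights of law $\pi$. Let $\zeta_1,\dots,\zeta_k$ be independent copies of the random function $\zeta$. Let $u_k(d)$ be the probability that $\det(\operatorname{diag}(\zeta_j(z))-A^{(k)})$ vanishes somewhere in $\operatorname{Re}z>d$.

**Theorem 2.** *Assume (A1)–(A3) and $p>1$.*

*(a) If $d<r$, there is $c>0$ such that whp at least $cN$ eigenvalues have real part above $d$.*

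*(b) If $d>r$, the number of such eigenvalues is tight. For all but countably many $d>r$,*

$$\mathbb P\big(\dot y=(A-d)y\text{ is stable}\big)\to\exp\Big(-\sum_{k\ge3}\frac{p^k}{2k}u_k(d)\Big)>0.$$

Part (a) follows from Theorem 1. Part (b) is proved in SM Section S2.

### B. Large connectivity

**Corollary 3.** *Let $(a,a')=(\alpha,\alpha')/\sqrt p$, where $(\alpha,\alpha')$ has a fixed law satisfying (A1)–(A3) and $\mathbb E\alpha^2=1$. Put $\Gamma=\mathbb E\alpha\alpha'$, $\Gamma_4^{(2)}=\mathbb E\alpha^3\alpha'$ and $\Gamma_4^{(3)}=\mathbb E\alpha^2\alpha'^2$. For each sufficiently large $p$, the largest real part of an eigenvalue converges in probability to*

$$r=1+\Gamma+\frac1{2p}\Big[(3-\Gamma)\Gamma_4^{(3)}+2(1-\Gamma)\Gamma_4^{(2)}\Big]+O(p^{-2}).$$

This is the edge formula derived diagrammatically in [5]. The proof is in SM Section S3.

### C. Small connectivity

The next result confirms, for some weight laws, the re-entrant shape found numerically in [7].

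**Corollary 4.** *For every $p>1$ sufficiently close to $1$, there is a law satisfying (A1)–(A3) for which $r>0$ and the support of $\mu$ contains no positive real number.*

*Proof.* Take $(a,a')=\pm\sqrt w\,(e^{hU},-e^{-hU})$ with a fair sign, $w$ uniform on $[1,2]$ and $U$ uniform on $[-1,1]$, all independent. This law is admissible for $h>0$, and (2) also makes sense at $h=0$. We have

$$\lambda_h(s,z)=\lambda_0(s,z)\,\frac{\sinh(sh)}{sh}.$$

At $h=0$, inequality (S1) and Lemma 1(b) give $\sum_n\lambda_0(2,z)^n<\infty$. So $\theta_0<1$ on $\mathbb H$. On the other hand, $\theta_h(1)>1$ for large $h$, because $\lambda_0(0,1)=p>1$.

For real $z=x$, the product of the $g$'s in $T^n1(0)$ is the reciprocal of the matching polynomial of a path with positive vertex weights $\zeta_j$. That polynomial is at least the product of the factors $w+\zeta_j\zeta_{j+1}$ over disjoint consecutive pairs. A vertex has a leaf child with probability $q=1-\exp(-pe^{-p})$, and then $\zeta_j\ge1/x$. Thus

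$$\lambda_h(s,x)\le p\,(\sqrt2\,e^h)^s\,(1-q^2+q^2x^{2s})^{1/2}.\tag{18}$$

For $p$ near $1$ we have $p^2(1-q^2)<1$. Taking $s$ small then shows that $\theta_h(x)<1$ for all small $x$, uniformly for bounded $h$. The same holds for large $x$.

There is therefore a smallest $h_*>0$ at which $\theta_{h_*}$ reaches $1$ on the positive axis. By Lemma 1(c) and the maximum principle, $\theta_{h_*}>1$ somewhere in $\mathbb H$. Any $h$ slightly below $h_*$ has the required properties. ∎

The same family shows that the minimum in (2) cannot be replaced by the value at $s=2$. Paths without side branches give $\lambda_0(2,x)\ge pe^{-p}/(x+\sqrt2)^2$. So for large $h$ and then small $x$, we have $\lambda_h(2,x)>1$, while (18) gives $\theta_h(x)<1$.

## VII. Discussion

For the ensembles considered here, the function $\theta$ gives the exact counterpart, at finite connectivity, of the modified ellipse of [5]. It also makes precise the stability test used in cavity calculations. The mean of the linearised messages grows at the rate $\lambda(2,z)$, but the spectrum is governed by the least of the fractional moment rates.

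The assumptions enter at specific points. Antagonism keeps all cavity fields in a half-plane, so mixtures of antagonistic and sign-symmetric links are not covered. Sign symmetry excludes a non-zero mean. The density assumption is used in Proposition 3 and in (16), and excludes discrete weights. Finally, we have not shown that $\mu$ has no singular part inside $\mathcal K$, and we have not located the connectivity at which the rightmost point becomes real.

# Supplemental Material

## S1. Estimates on the tree

Write $a_{vu}=A_{vu}$ for $u$ a child of $v$.

*Proof of Lemma 1(a).* For a solution of (1), put $\Pi(v)=\prod_{j<|v|}w_{v_jv_{j+1}}|g_{v_j}|^2$ and $S_m=\sum_{|v|=m}\Pi(v)$. Iterating $\operatorname{Re}g_v\ge|g_v|^2(x+\sum_uw_{vu}\operatorname{Re}g_u)$ gives

$$\sum_{|v|<n}\Pi(v)|g_v|^2\le x^{-2}.\tag{S1}$$

Let $D_m\ge1$ bound the number of children of the vertices in generation $m$. Then $\sum_{m<n}S_{m+1}/D_m\le K^2/x^2$.

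Two solutions satisfy $g_v-\tilde g_v=-g_v\tilde g_v\sum_uw_{vu}(g_u-\tilde g_u)$. Iterating this gives

$$|g_o-\tilde g_o|\le\frac1x\min_{1\le m\le n}(S_m+\tilde S_m)\le\frac{2K^2}{x^3\sum_{m<n}1/D_m}.$$

On $\mathcal T$, Borel–Cantelli allows us to take $D_m\le m$ for all large $m$. The sum diverges in this case and for bounded degrees. ∎

*Proof of Lemma 1(b).* By the Palm formula for Poisson offspring, the side branches along a path contribute independent copies $\zeta_j$ of $\zeta$. So the expectation in (2) equals $\mathbb E(T^n1)(g_o)$.

The product of the $g$'s along the path is the reciprocal of the matching polynomial of a path with vertex weights $\zeta_j$, where $wg$ is added to the last weight. As a function of one vertex weight $y$, this polynomial is a constant multiple of $y+b$, with $\operatorname{Re}b\ge0$. Hence changing one vertex weight by $\Delta$, within $\operatorname{Re}y\ge x$, changes the modulus of the product by a factor at most

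$$1+|\Delta|/x.\tag{S2}$$

It follows that $T^n1(g)/T^n1(0)\in[\kappa^{-2},\kappa^2]$. So $\log T^n1(0)$ is additive in $n$ up to an error $2\log\kappa$. This gives the limit and the stated bounds. The convergence of $n^{-1}\log T^n1(0)$ is locally uniform in $(s,z)$, which gives continuity. ∎

*Proof of Lemma 1(c).* Put $\Lambda(z)=\inf_{t\ge1/2}t\log\lambda(1/t,z)$. The infimum is attained, because $\lambda(0,z)=p>1$. Thus $\Lambda$ has the sign of $\theta-1$.

Let $f(z)$ be the logarithm of the modulus of the weight of one path of length $n$. It is a random harmonic function. The Gibbs variational principle gives

$$t\log\mathbb Ee^{f(z)/t}=\sup_\nu\big[\mathbb E_\nu f(z)-t\,\mathrm{KL}(\nu\,\|\,\mathbb P)\big].$$

So this continuous function is plurisubharmonic in $(\tau,z)$, where $t=\operatorname{Re}\tau>1/2$. By locally uniform convergence, so is $t\log\lambda(1/t,z)$. Kiselman's minimum principle [25] states that minimising a plurisubharmonic function that is independent of $\operatorname{Im}\tau$ over an interval of values of $\operatorname{Re}\tau$ gives a subharmonic function of $z$. Hence $\Lambda$ is subharmonic.

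Finally, $\mathbb E|\zeta-z|^2$ is bounded on $\operatorname{Re}z\ge x$. For $s=2$, Chebyshev's inequality gives $T1=O(|z|^{-2})$, and so $\theta\to0$. ∎

*Proof of Lemma 5.* For $|v|=n$, let $\beta(v)$ be the infimum of $|\hat W(v)|$ over all boundary values at generation $n$. We first show that, for large $n$,

$$m(s):=\mathbb E\sum_{|v|=n}\beta(v)^s>1\quad\text{for all }s\in[0,2].\tag{S3}$$

Under the Palm law of one path, (S2) gives $\beta\ge\kappa^{-2}|W|\exp(-\sum_j\Delta_j/x)$. Here $\Delta_j$ is the diameter of the set of possible values of $\zeta_j$. These variables are independent, and each is dominated by $2K^2/x$ times a Poisson variable. By Lemma 1(a), they tend to zero in probability as $n-j\to\infty$. Thus $\mathbb E\exp(C\sum_j\Delta_j)=e^{o(n)}$ for every $C$.

Hölder's inequality with exponent $b>1$ now gives, uniformly in $s$,

$$m(s)\ge p^n\big(\mathbb E|W|^{s/b}\big)^be^{-o(n)}\ge\big(\theta^bp^{1-b}\big)^ne^{-o(n)}.$$

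Taking $b$ close to $1$ proves (S3).

Cut the tree into blocks of depth $n$, and multiply the values of $\beta$ along successive blocks. This defines a branching random walk. Its weights, again denoted by $\beta$, bound $|\hat W|$ from below for all boundary values.

We now follow Biggins [15]. Let $s_*$ minimise $m$ on $[0,2]$, and put $\gamma=m'(s_*)/m(s_*)$. This is finite by (A2) and (4). Minimality gives $s_*\gamma\le0$ and $(2-s_*)\gamma\ge0$.

Fix $\delta>0$ and put $y=e^{j(\gamma-\delta)}$. Tilt the steps by $\beta^{s_*}$ and apply the law of large numbers. For large $j$, the expected number of vertices after $j$ blocks with weight at least $y$ satisfies

$$m_1\ge\tfrac12\,m(s_*)^j\,e^{-js_*\gamma-2j\delta}.$$

For small $\delta$ and large $j$, we have both $m_1>1$ and $m_1y^2>1$.

These vertices generate a supercritical Galton–Watson process with finite variance. With some probability $2\rho_0>0$, its $i$th generation grows like a positive multiple of $m_1^i$. Each member of that generation has weight at least $y^i$. For large $i$, at least a fraction $\varepsilon/2$ of them is marked, with conditional probability close to one. The marked sum is then at least of order $\varepsilon(m_1y^2)^i$, which diverges. ∎

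## S2. Eigenvalues beyond the threshold

We prove Theorem 2(b) through convergence of a normalised characteristic polynomial, following the approach of [26, 11]. Here the normalisation is $M_G$. The expansion behind (9) gives

$$q_N(z):=\frac{\det(z-A)}{M_G}=\sum_CF_C,\qquad F_C=\frac{M_{G-C}}{M_G}\prod_{c\in C}\big(-a(c)-a(\bar c)\big),$$

where $C$ runs over disjoint families of unoriented cycles. The terms are orthogonal under sign twists.

Fix $z_0$ with $\theta(z_0)<1$ and take $x<\operatorname{Re}z_0$. Choose $s$ and $\rho$ with $\lambda(s,z_0)<\rho<1$. We work in a small disc $D$ about $z_0$, which we shrink when necessary.

**Large families.** Apply Proposition 4 to independent twists with uniform phases and moduli $e^{\pm\varepsilon}$, and average $|\det X^t|^2$. Each edge of an oriented configuration gains a factor $\cosh2\varepsilon$. Passing to unoriented cycles costs a factor $2^{o(N)}$. So for each $z\in D$,

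$$\frac1N\log\sum_C(\cosh2\varepsilon)^{|C|}|F_C|^2\to0.$$

These functions are nonnegative and subharmonic, and whp they are uniformly bounded. By the sub-mean inequality, the convergence is locally uniform. Hence, for every $\delta>0$,

$$\sup_D\sum_{|C|>\delta N}|F_C|^2\to0.\tag{S4}$$

**Small families.** At $z_0$, the continuous function $f=\sum_{n\ge0}\rho^{-n}T^n1\ge1$ satisfies $Tf=\rho(f-1)$. By uniform continuity, $Tf\le\rho f$ remains true when the law of $\zeta$ is replaced by any law on $\{\operatorname{Re}\zeta\ge x\}$ in some weak neighbourhood $\mathcal U$ of it.

Join a new vertex to each vertex of a graph $H$ with probability $p/N$, except possibly to one prescribed vertex. Call $H$ *good* if, for all $z\in D$ and every such exception, the law of $z+\sum_uw_u\,g(u;H)$ lies in $\mathcal U$. The sum is over the new neighbours.

For small $\delta$ and $D$, the following event $\mathcal G$ holds whp: all induced subgraphs of $G$ on at least $(1-\delta)N$ vertices are good. Indeed, for fixed $n$, only a small fraction of the vertices lies within distance $n$ of any set of $\delta N$ vertices, because ball sizes have bounded moments. By Lemma 1(a), the empirical law of $g(u;H)$ at $z_0$ is then close to the law of $g_o$. Cauchy's estimate extends this to $D$.

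Now fix an oriented family $C$ on at most $\delta N$ labelled vertices, and condition on its edges being present. Starting from $G-C$, restore the vertices of each cycle one at a time, against its orientation. The ratio $M_{G-C}/M_G$ is the product of the successive values of $g$.

The first and last vertices of a cycle contribute bounded factors. Every other step is $g\mapsto1/(\zeta+wg)$ with fresh weights. If the current graph is good, the conditional law of $\zeta$ lies in $\mathcal U$. On $\mathcal G$ every intermediate graph is good, so we can iterate $Tf\le\rho f$. A cycle of length $k$ then contributes at most $C(\rho/p)^k$ to the $s$th moment on $\mathcal G$.

There are at most $N^k/k$ oriented $k$-cycles, each present with probability $(p/N)^k$. Summing over families gives, for some constant $C_0$ and all $k\le\delta N$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{|C|=k}|F_C(z)|^s\Big]\le[y^k]\,(1-\rho y)^{-C_0},\tag{S5}$$

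where $[y^k]$ denotes the coefficient of $y^k$. The right side is summable in $k$.

Now combine (S4), (S5), the bound $s\le2$, orthogonality and the sub-mean inequality. They show that $\sum_{|C|>k}F_C$ tends to zero in probability, locally uniformly, as $N\to\infty$ and then $k\to\infty$.

**The limit.** By Lemma 1(a) and the Poisson limit of short cycles, the terms with $|C|\le k$ converge jointly to products of functions $f_c$. The cycles $c$ form a Poisson process with intensity $p^j/2j$ at length $j$, and

$$1+f_c=\det\big(\operatorname{diag}(\zeta_i)-A^{(j)}\big)/M_c.$$

Here $M_c$ is the matching polynomial of the cycle with vertex weights $\zeta_i$, which has no zeros in $\mathbb H$.

The $f_c$ have independent symmetric signs, and the bound (S5) holds for their products too. So $\sum_c|f_c|^2$ and $\sum_j\sum_{|c|=j}f_c$ converge locally uniformly, almost surely. The tail estimate above also applies to their products. Therefore

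$$q_N\ \Rightarrow\ q=\prod_{j\ge3}\ \prod_{|c|=j}(1+f_c)\qquad\text{locally uniformly on }\{\theta<1\},$$

and the zeros of $q$ are exactly those of its factors. No factor vanishes identically, since each tends to $1$ as $z\to+\infty$. By Hurwitz's theorem, the eigenvalues in $\operatorname{Re}z>r$ converge in law, on compact sets, to these zeros.

**Large $|z|$.** Let $\operatorname{Re}z\ge x$ with $|z|$ large. A restored vertex has $|g|\le2/|z|$ unless it has at least $c|z|$ neighbours. So its conditional second moment is $O(|z|^{-2})$, whatever the current graph. The count above now applies to families of every size, and gives $\mathbb E|q_N-1|^2\le C|z|^{-6}$.

Integrate this over $|z|\ge R$ and use the sub-mean inequality. With probability $1-O(R^{-4})$, uniformly in $N$, there is no eigenvalue with $\operatorname{Re}z\ge2x$ and $|z|\ge2R$. This bound passes to the limit.

Thus $q$ has almost surely finitely many zeros in $\operatorname{Re}z\ge d$. So the Poisson number of cycles that produce such a zero has finite mean. For all but countably many $d$, there is almost surely no zero on the line $\operatorname{Re}z=d$. Theorem 2(b) follows. ∎

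## S3. Expansion in the inverse connectivity

We prove Corollary 3. Here constants do not depend on $p$, and the estimates are uniform on compact subsets of $\mathbb H$. Note that $-1<\Gamma<0$. For large $p$ we have $|ag|<1$, so $\lambda$ decreases in $s$ and $\theta=\lambda(2,\cdot)$.

The variable $\zeta-z$ is compound Poisson, with intensity $p$ and jumps of size $O(1/p)$. Its cumulants of order $j$ are $O(p^{1-j})$. Put $C=\mathbb Eg_o$. Taylor expansion of $1/\zeta$ about $\mathbb E\zeta=z-\Gamma C$ gives

$$z=\frac1C+\Gamma C+\frac{\Gamma_4^{(3)}}pC^3+O(p^{-2}),\qquad\mathbb E|g_o|^2=|C|^2+\frac{\Gamma_4^{(3)}}p|C|^6+O(p^{-2}).$$

For $s=2$, and uniformly on $\mathbb D$,

$$(T1)(g)=\mathbb E|g_o|^2+\frac{2\Gamma_4^{(2)}}p|C|^2\operatorname{Re}(Cg)+O(p^{-2}).$$

The operator $T$ maps the function $g\mapsto g-C$ to a function of size $O(1/p)$. Hence $T(T1)=[(T1)(C)+O(p^{-2})]\,T1$. Since $T$ is positive,

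$$\theta=|C|^2\Big[1+\frac1p\big(\Gamma_4^{(3)}|C|^4+2\Gamma_4^{(2)}\operatorname{Re}C^2\big)\Big]+O(p^{-2}).$$

At a point where $\theta=1$, write $C=|C|e^{-i\varphi}$ and solve for $|C|$. Substitution gives

$$\operatorname{Re}z=(1+\Gamma)\cos\varphi+\frac1p\Big[(1-\Gamma)\big(\tfrac12\Gamma_4^{(3)}+\Gamma_4^{(2)}\cos2\varphi\big)\cos\varphi+\Gamma_4^{(3)}\cos3\varphi\Big]+O(p^{-2}).$$

The bracket is smooth and even in $\varphi$. So for large $p$ the explicit part is maximal at $\varphi=0$, where it equals the value in Corollary 3.

The bound $T1=O(|z|^{-2})$ is uniform in $p$, and $\theta>1$ at $z=(1+\Gamma)/2$ for large $p$. So the rightmost points of $\mathcal K$ lie in a fixed compact subset of $\mathbb H$, and they have $\theta=1$. This gives the upper bound on $r$. The last point of $\mathcal K$ on the positive axis has $\theta=1$ and $\varphi=0$, which gives the lower bound.

Finally, $|f_c|\le2\big(\|\alpha\|_\infty/(x\sqrt p)\big)^{|c|}<1$ on $\operatorname{Re}z\ge x=(1+\Gamma)/2$, for large $p$. Hence $u_k(d)=0$ for all $k$ and all $d>r$, and Theorem 2 gives convergence in probability. ∎

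## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).

[3] H. H. Nguyen and S. O'Rourke, *The elliptic law*, Int. Math. Res. Not. **2015**, 7620.

[4] J. Carpenter and S. O'Rourke, *The limiting spectral distribution for sparse elliptic random matrices*, arXiv:2508.04891.

[5] J. W. Baron, *A path integral approach to sparse non-Hermitian random matrices*, arXiv:2308.13605.

[6] P. Valigi, J. W. Baron, I. Neri, G. Biroli and C. Cammarota, *Eigenvalue spectral tails and localization properties of asymmetric networks*, arXiv:2507.20225.

[7] A. M. Mambuca, C. Cammarota and I. Neri, Phys. Rev. E **105**, 014305 (2022).

[8] T. Rogers and I. Pérez Castillo, Phys. Rev. E **79**, 012101 (2009).

[9] L. Giammanco, P. Valigi and C. Cammarota, *Spectral properties and phase diagrams of sparse antagonistic random matrices with diagonal disorder and Jacobian-like structure*, arXiv:2606.25925.

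[10] A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

[11] S. Coste, *Sparse matrices: convergence of the characteristic polynomial seen from infinity*, arXiv:2106.00593.

[12] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[13] T. McKenzie, *An Alon–Boppana bound for the non-backtracking operator*, arXiv:2609.17529.

[14] Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, arXiv:2611.25547.

[15] J. D. Biggins, *Chernoff's theorem in the branching random walk*, J. Appl. Probab. **14**, 630 (1977).

[16] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013).

[17] O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. **25**, 190 (1972).

[18] C. Bordenave and D. Chafaï, *Around the circular law*, Probab. Surveys **9**, 1 (2012).

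[19] C. Bordenave, *Spectrum of random graphs*, in *Advanced Topics in Random Matrices*, Panoramas et Synthèses **53** (Société Mathématique de France).

[20] C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in *Algebraic Methods in Graph Theory* (North-Holland, 1981).

[21] B. Bollobás, S. Janson and O. Riordan, *The phase transition in inhomogeneous random graphs*, Random Struct. Algorithms **31**, 3 (2007).

[22] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[23] Y. Watanabe and K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, Adv. Neural Inf. Process. Syst. **22** (2009).

[24] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. 22nd IEEE FOCS, 364 (1981).

[25] C. O. Kiselman, Invent. Math. **49**, 137 (1978).

[26] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).
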